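\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*), align=left}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\setS}{\mathcal S}
\newcommand{\matM}{\mathbb M}
\newcommand{\opA}{\mathcal A}
\newcommand{\opB}{\mathcal B}
\newcommand{\dis}{\mathcal D}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Finite Length and a Sharp Metric Threshold for Variational Inequality Projection Neural Networks without a Potential}
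\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider projection neural networks and scaled projection iterations for
monotone variational inequalities in $\R^n$. The metric may change arbitrarily,
provided its spectrum stays in $[L^{-1},L]$. The operator is Lipschitz, and its
Jacobians have numerical range in a sector of half-angle $\psi$. It need not be a
gradient or strongly monotone, and no error bound is assumed. We prove that if a
solution exists and $L\tan(\psi/2)<1$, then for step sizes in an explicit window
every trajectory has finite length and converges to a solution. No integrability,
continuity or variation bound is required of the metric. The threshold is sharp.
Periodic orbits occur at equality, and every operator beyond the threshold
produces one after a constant shift, a restriction to a plane and a linear change
of variables. As a consequence, trajectories of a maximal monotone operator that
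is $3$-cyclically monotone and has a zero have finite length, as is known for
subdifferentials.
\end{abstract}

\noindent
{\bf Keywords:} projection neural networks; variational inequalities; variable metric; sectorial operators; finite length; periodic orbits

\medskip
\noindent
{\bf AMS subject classification:} 37N40, 47H05, 49J40, 52A20, 90C33

\section{Introduction}

Let $\setS\subset\R^n$ be closed and convex, and let $F:\setS\to\R^n$ be monotone.
The variational inequality $\mathrm{VI}(F,\setS)$ asks for $\bar x\in\setS$ with
\[
\inner{F(\bar x)}{x-\bar x}\ge0,\qquad\forall x\in\setS .
\]
A preconditioned projection neural network approaches this problem through the flow
\begin{equation}\label{eq:flow}
\dot x=P_{\setS,M(t)^{-1}}\bigl(x-\alpha M(t)F(x)\bigr)-x ,
\end{equation}
where $M(t)$ is positive definite and $P_{\setS,Q}$ projects in the inner product
defined by $Q$. A state-dependent metric is the case $M(t)=\matM(x(t))$. The
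discrete counterpart is the scaled projection iteration
\begin{equation}\label{eq:iter}
x_{k+1}=x_k+\lambda_k\Bigl(P_{\setS,M_k^{-1}}\bigl(x_k-\alpha M_kF(x_k)\bigr)-x_k\Bigr).
\end{equation}
The question in both cases is how freely the metric may be chosen.

Convergence proofs usually restrict the way the metric moves. In continuous time
the inverse metric is taken to be a Hessian or a multiple of the identity
\cite{Alvarez2004,Mijajlovic2018}. In discrete time the changes of the metric, or
its deviations from the identity, are taken to be summable
\cite{Combettes2014,Bonettini2015}. Recent analyses of adaptive and learned
metrics still rely on such a budget \cite{Besancon2026,Suzuki2026}. When $F$ is a
gradient, bounded metrics suffice for stationarity of limit points
\cite{Bonettini2009}, and for convergence under the Kurdyka--{\L}ojasiewicz
inequality \cite{Chouzenoux2014}. Both arguments use the objective function.

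The closest work is that of Alshahrani \cite{Alshahrani2026}, who treats
\eqref{eq:flow} with a general Lipschitz metric and a strongly monotone operator.
He proves local exponential convergence, and global convergence on compact sets
when the Lipschitz constant of the metric is small. He also constructs a rotating
metric with periodic orbits, so some restriction is needed. He leaves the
cocoercive case aside and asks what holds for \eqref{eq:iter}.

We show that the restriction can be placed on the range of the metric alone. The
admissible range is determined by the sector angle $\psi$ of $F$, which compares
the skew part of the Jacobian with its symmetric part. Suppose the spectrum of the
metric lies in $[L^{-1},L]$, a solution exists, and
\begin{equation}\label{eq:threshold}
L\tan(\psi/2)<1 .
\end{equation}
For $\alpha$ in an explicit window, every trajectory of \eqref{eq:flow} or
\eqref{eq:iter} then has finite length and converges to a solution. The angle is
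unchanged by linear changes of variables, and it does not measure conditioning.

\begin{example}[A degenerate operator without a potential]\label{ex:intro}
Let $J=\begin{psmallmatrix}0&-1\\1&0\end{psmallmatrix}$, let
$W\in\R^{2\times n}$ have rank two, and let $f$ be convex with Lipschitz gradient.
The operator
\[
F(x)=W^\top(I+2J)Wx+\nabla f(x)
\]
is not a gradient. It may have a continuum of zeros and be arbitrarily flat near
them. It satisfies the sector condition with $\tan\psi=2$, so
\eqref{eq:threshold} reads $L<(1+\sqrt5)/2$ for all $W$, $f$ and $\setS$.
\end{example}

Finite length is a separate issue even for the Euclidean metric. Manselli and
Pucci \cite{Manselli1991} and Daniilidis, David, Durand-Cartagena and Lemenant
\cite{Daniilidis2015} prove it for bounded steepest descent curves of quasiconvex
functions. Such curves are self-contracted because the sublevel sets are convex
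and nested. The theory extends to other norms \cite{Stepanov2017} and to certain
relaxations of self-contractedness, while other relaxations admit curves of
infinite length \cite{Daniilidis2019}. For $\psi>0$ there are no sublevel sets,
and a moving metric also destroys monotonicity of the distance to a solution. Our
main step replaces the sublevel sets by half-spaces built from resolvents, at time
scales selected by the trajectory.

\paragraph{Contributions.}
\begin{itemize}
\item Convergence with finite length under \eqref{eq:threshold}, for operators
that are neither gradients nor strongly monotone, in continuous and discrete time
(Theorem~\ref{thm:main}). The constant in the length bound does not depend on the
feasible set or on the motion of the metric.
\item Finite length for the flow of every maximal monotone, $3$-cyclically
monotone operator with a zero (Corollary~\ref{cor:cyclic}). To our knowledge this
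is new even for smooth operators.
\item Sharpness of \eqref{eq:threshold}, for the class
(Example~\ref{ex:critical}) and for each individual operator
(Proposition~\ref{prop:converse}).
\end{itemize}

Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:geometry} proves a
length bound for finite sequences, and Section~\ref{sec:energy} proves an energy
estimate. Section~\ref{sec:stability} constructs the half-spaces and derives the
main theorem. Section~\ref{sec:sharp} treats sharpness, and
Section~\ref{sec:limits} lists what remains open.

\section{Formulation and Notation}\label{sec:notation}

Throughout, $\setS\subset\R^n$ is nonempty, closed and convex, $N_\setS$ is its
normal cone, and $V$ is the linear span of $\setS-\setS$. The norm $\|\cdot\|$ is
Euclidean, and $\SOL(F,\setS)$ is the solution set. For $L\ge1$, let $\mathcal M_L$
be the set of symmetric matrices with spectrum in $[L^{-1},L]$. This set is convex
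and closed under inversion. The metric projection is characterized by
\begin{equation}\label{eq:proj}
y=P_{\setS,Q}(z)\quad\Longleftrightarrow\quad y\in\setS\ \text{ and }\ Q(z-y)\in N_\setS(y).
\end{equation}

\subsection*{Standing assumptions}

\begin{assumption}[Bounded metric]\label{ass:metric}
The matrices $M(t)$ and $M_k$ belong to $\mathcal M_L$, and $t\mapsto M(t)$ is
measurable.
\end{assumption}

\begin{assumption}[Regularity of $F$]\label{ass:F}
The map $F:\setS\to\R^n$ is monotone and $K$-Lipschitz.
\end{assumption}

By Rademacher's theorem, $F$ has a derivative $F'(x):V\to\R^n$ at almost every
point of the relative interior of $\setS$.

\begin{assumption}[Sector condition]\label{ass:sector}
There is $\psi\in[0,\pi/2)$ such that, at almost every such point, $A=F'(x)$ satisfies
\begin{equation}\label{eq:sector}
\inner{Au}{v}-\inner{Av}{u}\le\tan\psi\,\bigl(\inner{Au}{u}+\inner{Av}{v}\bigr),
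\qquad\forall u,v\in V .
\end{equation}
\end{assumption}

This is a differential form of angle-boundedness \cite{Baillon1977}. Gradients
satisfy it with $\psi=0$. A $\mu$-strongly monotone operator satisfies it with
$\cos\psi=\mu/K$. It is preserved by sums and by $F\mapsto W^\top F(W\cdot)$.

An operator is \emph{$m$-cyclically monotone} if
$\sum_{i=1}^m\inner{g_i}{x_{i+1}-x_i}\le0$ for any $m$ points $(x_i,g_i)$ of its
graph, where $x_{m+1}=x_1$. For $m\ge3$ this implies \eqref{eq:sector} with
$\psi=\pi/m$, as in Asplund's theorem for linear maps \cite{Asplund1970}. To see
this, take $x_i=x+\varepsilon\bigl(u\cos(2\pi i/m)+v\sin(2\pi i/m)\bigr)$, divide by
$\varepsilon^2$, and let $\varepsilon\downarrow0$.

\begin{remark}[Reference metric]\label{rem:affine}
For invertible $W$, the substitution $x=W\tilde x$ replaces $F$ by
$W^\top F(W\cdot)$ and $M$ by $W^{-1}MW^{-\top}$, and leaves $\psi$ unchanged. The
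results below therefore apply when $L^{-1}M_0\preceq M\preceq LM_0$ for a fixed
$M_0=WW^\top$, with $K$ and all norms computed in the new variables.
\end{remark}

\subsection*{Trajectories}

A trajectory of \eqref{eq:flow} is a locally absolutely continuous map
$x:[0,\infty)\to\setS$ satisfying the equation almost everywhere. A gain in front
of the right-hand side would only rescale time. For locally Lipschitz
state-dependent metrics, existence and uniqueness are proved in
\cite{Alshahrani2026}. Our estimates hold for every trajectory and do not use
uniqueness. For the flow we put $\xi(t):=x(t)$ and $\bar\lambda:=0$.

In \eqref{eq:iter} we require $x_0\in\setS$, $\lambda_k\in(0,1]$ and
$\sum_k\lambda_k=\infty$. Put $t_k:=\sum_{i<k}\lambda_i$ and
$\bar\lambda:=\sup_k\lambda_k$. The trajectory is the piecewise affine curve with
$x(t_k)=x_k$. On $[t_k,t_{k+1})$ we put $\xi(t):=x_k$ and $M(t):=M_k$.

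In both cases define
\[
Q:=M^{-1},\qquad y:=P_{\setS,Q}\bigl(\xi-\alpha MF(\xi)\bigr),\qquad
\nu:=-Q(y-\xi)-\alpha F(\xi).
\]
Then $\dot x=y-\xi$ almost everywhere, and we use $\dot x(t)$ to denote this vector
at every $t$. By \eqref{eq:proj} and $\xi\in\setS$,
\begin{equation}\label{eq:common}
\nu\in N_\setS(y),\qquad \inner{\nu}{\dot x}\ge0,\qquad
x=\xi+\vartheta\dot x\ \text{ with }\ 0\le\vartheta\le\bar\lambda .
\end{equation}
The middle inequality gives $\|\dot x\|\le\alpha L\|F(\xi)\|$, so $\dot x$ and $\nu$
are locally bounded.

Put $\opA:=\alpha F+N_\setS$. Its zeros are the solutions of $\mathrm{VI}(F,\setS)$.
Along a trajectory define
\[
\dis:=\|\dot x\|^2+\inner{\nu}{\dot x},\qquad g:=\alpha F(y)+\nu\in\opA(y).
\]
Since $y-x=(1-\vartheta)\dot x$ and $g=-Q\dot x+\alpha(F(y)-F(\xi))$,
\begin{equation}\label{eq:graphpoint}
\|x-y\|^2+\inner{\nu}{y-x}\le\dis,\qquad \|g\|\le(L+\alpha K)\sqrt{\dis}.
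\end{equation}

Condition \eqref{eq:threshold} is equivalent to
$\cos\psi>(L^2-1)/(L^2+1)$, that is, to positivity of
\[
\sigma:=\tfrac12(L+L^{-1})-\tfrac12(L-L^{-1})\sec\psi .
\]
The step-size window is
\begin{equation}\label{eq:window}
\sigma_0:=\sigma-\alpha K\bigl(\tan^2\psi+\bar\lambda\sec\psi\bigr)>0 .
\end{equation}

In Sections~\ref{sec:energy} and~\ref{sec:stability},
Assumptions~\ref{ass:metric}--\ref{ass:sector} and \eqref{eq:window} are in force.
There a \emph{constant} is a positive number depending only on $L$, $\psi$,
$\alpha K$ and $\bar\lambda$. The constants $C$ and $c$ may change from line to
line. We write $C_n$ when dependence on the dimension is also allowed.

\subsection*{Maximal monotone operators}

The operator $\opA$ is maximal monotone with domain $\setS$
\cite[Theorem~3]{Rockafellar1970}. We use the following facts about a maximal
monotone operator $\opB$ \cite[Chapters~II and~III]{Brezis1973}. Its graph
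$\gr\opB$ is closed. For $\tau>0$, the resolvent $J_\tau=(I+\tau\opB)^{-1}$ is
defined everywhere, and both $J_\tau$ and $I-J_\tau$ are nonexpansive. For
$u(0)\in\dom\opB$, the inclusion $\dot u\in-\opB u$ has a unique Lipschitz
solution, which stays in $\dom\opB$. It satisfies $\dot u=-\opB^0u$ almost
everywhere, where $\opB^0u$ is the element of least norm in $\opB u$. Both
$\|\opB^0u(t)\|$ and the distance from $u(t)$ to any zero of $\opB$ are
nonincreasing. Finally, $u$ is the locally uniform limit, as $\tau\downarrow0$, of
the trajectories of the Yosida approximations $(I-J_\tau)/\tau$.

\section{Sequences separated from their future}\label{sec:geometry}

This section does not involve $F$ or the dynamics. It is the only source of
dependence on the dimension.

Consider points $z_0,\dots,z_N\in\R^n$ with weights $d_k\ge\|z_{k+1}-z_k\|$, and put
$d(k,j):=d_k+\dots+d_{j-1}$. Call the sequence \emph{$(c,\delta)$-separated} if there
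are vectors $v_k$ with $\|v_k\|\le1$ and
\begin{equation}\label{eq:separated}
\inner{v_k}{z_j-z_k}\ge c\,d_k-\delta\,d(k,j),\qquad 0\le k<j\le N .
\end{equation}
Only $\delta=0$ is used later. The error term is needed for the induction.

\begin{proposition}[Length of a separated sequence]\label{prop:geometry}
For every $n\ge0$ and $c\in(0,1]$ there are $\delta\in(0,\frac12]$ and $\Gamma\ge1$
with the following property. Every $(c,\delta)$-separated sequence in $\R^n$ admits
a vector $w$ with $\|w\|\le1$ and
\begin{equation}\label{eq:geomconcl}
d(0,j)\le\Gamma\inner{w}{z_j-z_0},\qquad 0\le j\le N .
\end{equation}
In particular $d(0,N)\le\Gamma\|z_N-z_0\|$.
\end{proposition}

\begin{proof}
For $n=0$ take $\delta=c/2$. Then \eqref{eq:separated} with $j=k+1$ forces $d_k=0$.
Now let $n\ge1$, and let $\delta',\Gamma'$ be the numbers for dimension $n-1$ and the
same $c$.

Steps 1--3 treat a $(c,0)$-separated sequence. After deleting steps of weight zero
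we may assume all $d_k>0$, so the points are distinct. Put
$\mathcal K_j:=\conv\{z_j,\dots,z_N\}$. Then
\begin{equation}\label{eq:hull}
c\,d_k\le\inner{v_k}{z-z_k}\le\|z-z_k\|,\qquad z\in\mathcal K_{k+1}.
\end{equation}

\emph{Step 1. There is $\Theta=\Theta(n,c)$ such that}
\begin{equation}\label{eq:stab}
\|z_j-z\|\le\Theta\|z_k-z\|,\qquad k\le j,\quad z\in\mathcal K_j .
\end{equation}
Put $\varepsilon:=\delta'/(2+2\Gamma')$. Choose $m$ so that among any $m+1$ unit
vectors, two are within distance $\varepsilon$. Set $\Theta:=(2+2/c)^m$. Translate so
that $z=0$, and suppose $\|z_j\|>\Theta\|z_k\|$.

For $k\le i<j$, \eqref{eq:hull} gives $z_i\ne0$ and
$\|z_{i+1}\|\le(1+1/c)\|z_i\|$. Starting from $k$, select successively the first
index at which the norm has at least doubled. Each selection multiplies the norm by
at most $2+2/c$, so we obtain $m+1$ indices in $[k,j]$. Hence there are $p<q$ in
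$[k,j]$ such that, with $r:=\|z_p\|$ and $e:=z_q/\|z_q\|$,
\[
\|z_q\|\ge2r,\qquad \|z_p-re\|\le\varepsilon r .
\]
The segment $[0,2re]$ lies in $\mathcal K_q$. Let $s\in(p,q]$ be the first index
after $p$ with $\|z_s-re\|>\delta'r$.

Let $p\le i<s$. Applying \eqref{eq:hull} to the endpoints $re\pm re$ of the segment
gives $|\inner{v_i}{e}|\le\delta'$. If $\pi$ is the orthogonal projection onto
$e^\perp$, it follows that
\[
\inner{\pi v_i}{\pi z_l-\pi z_i}\ge c\,d_i-\delta'd(i,l),\qquad i<l\le s .
\]
The point $z_i-\pi z_i$ also lies on the segment, so
$\inner{\pi v_i}{-\pi z_i}\ge c\,d_i$. Thus $\pi z_p,\dots,\pi z_s,0$ is
$(c,\delta')$-separated in $e^\perp$. Here the last step receives the weight
$\|\pi z_s\|$ and the vector $-\pi z_s/\|\pi z_s\|$, or zero if $\pi z_s=0$. The
induction hypothesis gives $d(p,s)\le\Gamma'\|\pi z_p\|\le\Gamma'\varepsilon r$.
Therefore $\|z_s-re\|\le(1+\Gamma')\varepsilon r<\delta'r$, a contradiction.

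\emph{Step 2. Put $\kappa:=(\Theta+2)^{-n-1}$. For each $k<N$ there is a unit vector
$w_k$ with}
\begin{equation}\label{eq:pointed}
\inner{w_k}{z_j-z_k}\ge\kappa\|z_j-z_k\|,\qquad j>k .
\end{equation}
For $j>k$ write $z_j-z_k=r_ju_j$ with $r_j>0$ and $\|u_j\|=1$. Let $u$ be the point of
least norm in the convex hull of the $u_j$. By Carath\'eodory's theorem,
$u=\sum_ia_iu_{j_i}$ with at most $n+1$ terms, where $a_i>0$, $\sum_ia_i=1$ and
$j_1<j_2<\cdots$. Put $U_l:=\sum_{i\ge l}a_iu_{j_i}$. The point
\[
z:=z_k+\frac{U_l}{\sum_{i\ge l}a_i/r_{j_i}}
\]
belongs to $\mathcal K_{j_l}$, and $\|z-z_k\|\le r_{j_l}\|U_l\|/a_l$. By
\eqref{eq:stab}, $r_{j_l}\le(\Theta+1)\|z-z_k\|$. Hence $a_l\le(\Theta+1)\|U_l\|$
and $\|U_{l+1}\|\le(\Theta+2)\|U_l\|$. Summing over $l$ gives
$1\le(\Theta+2)^{n+1}\|u\|$. Since $\inner{u}{u_j}\ge\|u\|^2$, we may take
$w_k:=u/\|u\|$.

\emph{Step 3. The conclusion for $\delta=0$.} Let $\mathcal N$ be a finite
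$\kappa/2$-net of the unit sphere, and fix $j$. For $u\in\mathcal N$ and $k\le j$
put $f_k(u):=\min_{k\le i\le j}\inner{u}{z_i}$, which is nondecreasing in $k$. If
$k<j$ and $\|u-w_k\|\le\kappa/2$, then \eqref{eq:hull} and \eqref{eq:pointed} give
$f_{k+1}(u)-f_k(u)\ge\kappa c\,d_k/2$. Summing over $k$ and $u$ yields
\[
\tfrac12\kappa c\,d(0,j)\le|\mathcal N|\max_{i\le j}\|z_i-z_j\|
\le|\mathcal N|\,\Theta\,\|z_0-z_j\| ,
\]
where the last inequality is \eqref{eq:stab} with $z=z_j\in\mathcal K_i$. By
\eqref{eq:pointed}, \eqref{eq:geomconcl} holds with $w=w_0$ and with
$\Gamma_0(c):=2|\mathcal N|\Theta/(c\kappa^2)$ in place of $\Gamma$. This is valid
for every $c\in(0,1]$.

\emph{Step 4. Absorbing the error.} Put $\Gamma:=\Gamma_0(c/4)$ and
$\delta:=c/(4\Gamma)$. Given a $(c,\delta)$-separated sequence, we show by backward
induction that each tail $z_k,\dots,z_N$ is $(c/4,0)$-separated with the same
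weights. There is nothing to prove for $k=N$. If the claim holds for $k+1$, Step 3
provides $w$ with $\|w\|\le1$ and $d(k+1,j)\le\Gamma\inner{w}{z_j-z_{k+1}}$ for
$j>k$. Then
\[
\inner{v_k+\tfrac c4w}{z_j-z_k}
\ge c\,d_k-\delta\,d(k,j)+\delta\,d(k+1,j)-\tfrac c4d_k\ge\tfrac c2d_k .
\]
So the vector $\frac12(v_k+\frac c4w)$ serves at index $k$. Applying Step 3 to the
whole sequence finishes the proof.
\end{proof}

\begin{remark}\label{rem:width}
Step 3 is the width argument of \cite{Manselli1991}, in the finite-net form used in
\cite{Daniilidis2019}. In those papers a metric hypothesis on the curve supplies a
pointed cone as in \eqref{eq:pointed}. Steps 1 and 2 derive the cone from
separation.
\end{remark}

\section{Energy estimates}\label{sec:energy}

A gradient does no work around a closed curve. We first find the substitute that
the sector condition provides. For a periodic function, let $\Lambda$ and $\Pi_h$
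multiply the Fourier coefficient at angular frequency $\omega$ by $|\omega|$ and by
$e^{-h|\omega|}$, respectively. For $h>0$, $\Pi_h$ is convolution with the Poisson
kernel, so $\Pi_hx$ takes values in the convex hull of the range of $x$. Integrals
over one period are written $\oint$, and $\|\cdot\|_2$ is the corresponding $L^2$
norm.

\begin{lemma}[Work around a closed curve]\label{lem:work}
Put $a:=\tan\psi$. Every periodic Lipschitz curve $x$ in $\setS$ satisfies
\begin{equation}\label{eq:work}
\oint\inner{F(x)}{\dot x+a\Lambda x}\,dt\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that the curve lies in the relative interior of $\setS$, and that $F$
is smooth and satisfies \eqref{eq:sector} near its convex hull. The map
$X(t,h):=(\Pi_hx)(t)$ is smooth for $h>0$, and $X_{tt}+X_{hh}=0$. Put
$\Phi(h):=\oint\inner{F(X)}{X_t-aX_h}\,dt$ and $A:=F'(X)$. Differentiating and
integrating by parts in $t$ gives
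\[
\Phi'(h)=\oint\Bigl(\inner{AX_h}{X_t}-\inner{AX_t}{X_h}
-a\inner{AX_h}{X_h}-a\inner{AX_t}{X_t}\Bigr)dt\le0 .
\]
Since $\Phi(h)\to0$ as $h\to\infty$, we have $\Phi\ge0$. As $h\downarrow0$,
$X\to x$ uniformly, while $X_t\to\dot x$ and $X_h\to-\Lambda x$ in $L^2$. This gives
\eqref{eq:work}.

In general, replace $x$ by $(1-\varepsilon)x+\varepsilon x_\circ$ with $x_\circ$ in
the relative interior, and mollify $F$ within the affine hull of $\setS$.
Inequality \eqref{eq:sector} is linear in $A$, so mollification preserves it. Let
the mollification radius tend to zero, and then let $\varepsilon\downarrow0$.
\end{proof}

The normal vector in \eqref{eq:common} is attached to $y$ and not to $x$. To
accommodate this we truncate $\Lambda$ at high frequencies, which is the origin of
the step-size window for the flow.

\begin{lemma}[Closed approximate trajectories]\label{lem:loop}
Let $x$ be a periodic Lipschitz curve in $\setS$, and let $\zeta\in\R^n$. Let
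$Q\in\mathcal M_L$, $y\in\setS$, $\nu\in N_\setS(y)$ and $\rho\ge0$ be bounded
measurable functions on one period such that, almost everywhere,
\begin{equation}\label{eq:defect}
\|Q\dot x+\alpha F(x)+\nu-\zeta\|\le\bar\lambda\alpha K\|\dot x\|+\rho .
\end{equation}
Then
\begin{equation}\label{eq:loop}
\frac{\sigma_0}2\|\dot x\|_2^2+\oint\inner{\nu}{\dot x+\tfrac12(x-y)}\,dt
\le\frac{\sec^2\psi}{2\sigma_0}\|\rho\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $w:=\dot x+\frac12(x-\Pi_{2a}x)$. The multiplier
$\frac12(1-e^{-2a|\omega|})$ is real, even and nonnegative, and
\begin{equation}\label{eq:symbol}
0\le a|\omega|-\tfrac12\bigl(1-e^{-2a|\omega|}\bigr)\le a^2\omega^2 .
\end{equation}
Parseval's identity therefore gives
\[
\oint w\,dt=0,\qquad \oint\inner{\dot x}{w}\,dt=\|\dot x\|_2^2,\qquad
\|w\|_2\le\sec\psi\,\|\dot x\|_2 .
\]
We pair each of the four terms on the left of \eqref{eq:defect} with $w$. The term
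$\zeta$ contributes zero. Since $\|Q-\frac12(L+L^{-1})I\|\le\frac12(L-L^{-1})$,
\[
\oint\inner{Q\dot x}{w}\,dt\ge\sigma\|\dot x\|_2^2 .
\]
By \eqref{eq:work}, \eqref{eq:symbol} and Parseval's identity,
\[
\oint\inner{F(x)}{w}\,dt\ge-a^2\bigl\|\tfrac d{dt}F(x)\bigr\|_2\|\dot x\|_2
\ge-Ka^2\|\dot x\|_2^2 .
\]
Finally $\Pi_{2a}x\in\setS$ and $\nu\in N_\setS(y)$, so
$\inner{\nu}{w}\ge\inner{\nu}{\dot x+\frac12(x-y)}$. Adding these bounds and using
\eqref{eq:defect},
\[
\sigma_0\|\dot x\|_2^2+\oint\inner{\nu}{\dot x+\tfrac12(x-y)}\,dt
\le\sec\psi\,\|\rho\|_2\|\dot x\|_2 .
\]
Young's inequality gives \eqref{eq:loop}.
\end{proof}

We now complete a piece of a trajectory to a closed curve. The comparison point may
be any point of the graph of $\opA$, and Section~\ref{sec:stability} depends on
this freedom.

\begin{proposition}[Energy estimate]\label{prop:energy}
Let $(z,\zeta),(y',g')\in\gr\opA$, and put $\nu':=g'-\alpha F(y')$. Along any
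trajectory, for $0\le s\le T$ and $\tau\ge1$,
\begin{equation}\label{eq:energy}
\int_s^T\dis\,dt\le C\Bigl(\|x(s)-y'\|^2+\inner{\nu'}{y'-x(s)}
+\frac{\|y'-z\|^2}{\tau}+\tau\|g'\|^2+(T-s+\tau)\|\zeta\|^2\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Put $\opB:=\opA-\zeta$, so that $0\in\opB z$. We call the integrand in
\eqref{eq:loop} the normal term.

Suppose $u$ is a Lipschitz arc in $\setS$ and $b\in\opB u$ is bounded and
measurable. Attach to this arc the data $y=u$, $Q=I$,
$\nu=b+\zeta-\alpha F(u)$ and $\rho=\|\dot u+b\|$. Then \eqref{eq:defect} holds.
The normal term vanishes almost everywhere, because
$t'\mapsto\inner{\nu(t)}{u(t')}$ is maximal at $t'=t$.

Any $(u_1,b_1)\in\gr\opB$ can be joined to $z$ by such an arc of prescribed duration
$\tau_1$. With $J_{\tau_1}$ the resolvent of $\opB$, put
\[
p(t):=z+\frac t{\tau_1}(u_1+\tau_1b_1-z),\qquad u:=J_{\tau_1}p,\qquad
b:=\frac{p-u}{\tau_1},\qquad 0\le t\le\tau_1 .
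\]
Then $u(0)=z$ and $u(\tau_1)=u_1$. Nonexpansiveness gives $\|\dot u\|\le\|\dot p\|$
and $\|b\|\le\|\dot p\|$. In either direction of travel, this \emph{resolvent arc}
satisfies
\begin{equation}\label{eq:cost}
\int\rho^2\,dt\le\frac4{\tau_1}\|u_1-z+\tau_1b_1\|^2 .
\end{equation}

Concatenate the following five arcs.
\begin{enumerate}
\item The resolvent arc of duration $\tau$ from $z$ to $y'$, with $b_1=g'-\zeta$.
\item The segment from $y'$ to $x(s)$, traversed at constant velocity in unit time,
with $y=y'$, $\nu=\nu'$ and $Q=I$. Here we may take
$\rho=\|g'\|+\|\zeta\|+(1+\alpha K)\|x(s)-y'\|$. The normal term is at least
$-\frac32\inner{\nu'}{y'-x(s)}$.
\item The trajectory on $[s,T]$, with its own $Q$, $y$ and $\nu$. By
\eqref{eq:common} we may take $\rho=\|\zeta\|$, and the normal term is at least
$\frac12\inner{\nu}{\dot x}$.
\item The solution of $\dot u\in-\opB u$ with $u(0)=x(T)$, on an interval $[0,T']$.
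Here $b=-\dot u$ and $\rho=0$.
\item The resolvent arc of duration $\tau'$ from $u(T')$ back to $z$, with
$b_1=\opB^0u(T')$.
\end{enumerate}
Let $\mathcal R$ denote the bracket in \eqref{eq:energy}. Lemma~\ref{lem:loop},
\eqref{eq:cost} and $\|u(T')-z\|\le\|x(T)-z\|$ give
\[
\int_s^T\dis\,dt+\int_0^{T'}\|\opB^0u\|^2dt
\le C\Bigl(\mathcal R+\frac{\|x(T)-z\|^2}{\tau'}+\tau'\|\opB^0u(T')\|^2\Bigr).
\]
For $\tau'=1$ the right-hand side is bounded uniformly in $T'$. The nonincreasing
function $\|\opB^0u\|$ is thus square integrable, so it tends to zero. Now let
$T'\to\infty$ with $\tau'$ fixed, and then let $\tau'\to\infty$.
\end{proof}

Two cases are used below. For $\bar x\in\SOL(F,\setS)$ put
\[
\Delta:=\Bigl(\|x(0)-\bar x\|^2+\alpha\inner{F(\bar x)}{x(0)-\bar x}\Bigr)^{1/2}.
\]
Taking $s=0$ and $(z,\zeta)=(y',g')=(\bar x,0)$ gives
\begin{equation}\label{eq:total}
\int_0^\infty\dis\,dt\le C\Delta^2 .
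\end{equation}
Taking $(y',g')=(y(s),g(s))$ and using \eqref{eq:graphpoint} gives, for every
$(z,\zeta)\in\gr\opA$ and $\tau\ge1$,
\begin{equation}\label{eq:local}
\int_s^T\dis\,dt\le C\Bigl(\frac{\|y(s)-z\|^2}{\tau}+\tau\dis(s)+(T-s+\tau)\|\zeta\|^2\Bigr).
\end{equation}

\begin{remark}\label{rem:multiplier}
The function $\Lambda x$ is the Hilbert transform of $\dot x$. Test functions
containing a Hilbert transform in time go back to Kaplan \cite{Kaplan1966}. Chen,
Zhao, Chen, Khong and Qiu use them to define the phase of a nonlinear system
\cite{Chen2020}. In their language Lemma~\ref{lem:loop} is a small phase argument,
and our bound on the term $Q\dot x$ corresponds to their Propositions~1 and~2.
Pairing a monotone term with a signal minus an average of that signal is the device
of Zames and Falb \cite{Zames1968}.
\end{remark}

\section{Stability analysis}\label{sec:stability}

Fix a trajectory and a solution $\bar x$. Estimate \eqref{eq:total} alone does not
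even bound the trajectory, since it allows the distance travelled to grow almost
like $t^{1/2}$. We first lower this exponent. The gain lets us separate selected
points from their future, and Proposition~\ref{prop:geometry} then applies.

\subsection{Growth across time scales}

For $j\ge0$ put $I_j:=[2^j,2^{j+1}]$ and
\[
\ell_j:=\Bigl(2^j\int_{I_j}\dis\,dt\Bigr)^{1/2}.
\]
The length of the trajectory on $I_j$ is at most $\ell_j$. Choose $s_j\in I_j$ with
$\dis(s_j)\le4^{-j}\ell_j^2$, and put $(p_j,g_j):=(y(s_j),g(s_j))\in\gr\opA$. By
\eqref{eq:graphpoint},
\begin{equation}\label{eq:samples}
\|p_j-x(s_j)\|\le2^{-j}\ell_j,\qquad
\|p_{j+1}-p_j\|\le2(\ell_j+\ell_{j+1}),\qquad
\|g_j\|\le C2^{-j}\ell_j .
\end{equation}

\begin{lemma}[Growth exponent below one half]\label{lem:growth}
There is a constant $\beta_0\in(0,\frac12)$ with the following property. For
$(z,\zeta)\in\gr\opA$, the numbers $e_i:=\|p_i-z\|+\ell_i$ satisfy
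\begin{align}
e_k&\le C\bigl(2^{\beta_0(k-j)}e_j+2^k\|\zeta\|\bigr), &&0\le j\le k,\label{eq:growth}\\
e_{j+1}&\le C\bigl(\eta\ell_j+\eta^{-1}\|p_j-z\|+2^j\|\zeta\|\bigr), &&2^{-j/2}\le\eta\le1.\label{eq:onestep}
\end{align}
\end{lemma}

\begin{proof}
Fix $k$. For $j\le k$, apply \eqref{eq:local} with $s=s_j$, $T=2^{k+1}$ and
$\tau=2^j$. After adding $2^{-j}\ell_j^2$ to both sides we obtain
\[
\sum_{i=j}^k2^{-i}\ell_i^2\le C\bigl(2^{-j}e_j^2+2^k\|\zeta\|^2\bigr).
\]
By \eqref{eq:samples}, $e_i\le e_j+5\sum_{l=j}^i\ell_l$, and so
\[
2^{-i/2}e_i\le2^{-i/2}e_j+5\sum_{l=j}^i2^{-(i-l)/2}\,2^{-l/2}\ell_l .
\]
Young's convolution inequality gives a constant $C_*>2$ with
\[
E_j:=\sum_{i=j}^k2^{-i}e_i^2\le C_*\bigl(2^{-j}e_j^2+2^k\|\zeta\|^2\bigr),
\qquad j\le k .
\]
For $j<k$ we have $2^{-j}e_j^2=E_j-E_{j+1}$. Hence
$E_{j+1}\le\theta E_j+2^k\|\zeta\|^2$, where $\theta:=1-1/C_*\in(\frac12,1)$.
Iterating,
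\[
2^{-k}e_k^2=E_k\le C_*\theta^{k-j}2^{-j}e_j^2+2C_*2^k\|\zeta\|^2 .
\]
This is \eqref{eq:growth} with $4^{\beta_0}=2\theta$.

Next apply \eqref{eq:local} with $s=s_j$, $T=2^{j+2}$ and $\tau=\eta^22^j\ge1$. It
gives
\[
2^j\int_{s_j}^{2^{j+2}}\dis\,dt
\le C\bigl(\eta^2\ell_j^2+\eta^{-2}\|p_j-z\|^2+4^j\|\zeta\|^2\bigr).
\]
Up to a constant, the left-hand side bounds both $\ell_{j+1}^2$ and
$\|x(s_{j+1})-x(s_j)\|^2$. The first inequality in \eqref{eq:samples} and
$2^{-j}\le\eta$ now give \eqref{eq:onestep}.
\end{proof}

The iteration on $E_j$ is Widman's hole-filling argument \cite{Widman1971}.

\subsection{Separation by resolvents}

Take $(z,\zeta)=(\bar x,0)$ in \eqref{eq:growth}. Since $e_0\le C\Delta$ by
\eqref{eq:total} and \eqref{eq:samples},
\begin{equation}\label{eq:apriori}
\|p_k-\bar x\|+\ell_k\le C2^{\beta_0k}\Delta .
\end{equation}
Put $\beta:=\frac12(\beta_0+\frac12)$, so that $\beta_0<\beta<\frac12$. By
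\eqref{eq:apriori}, the maximum
\[
m_j:=\max_{i\ge j}2^{-\beta(i-j)}\ell_i
\]
is attained, and $\ell_j\le m_j$. Call $j$ \emph{active} if $m_{j+1}>m_j/2$. For
active $j$, let $k(j)>j$ be an index attaining $m_{j+1}$. With $k=k(j)$ we have
$\ell_k>0$ and
\begin{equation}\label{eq:envelope}
\ell_i\le3\cdot2^{\beta(i-k)}\ell_k,\qquad
\|p_i-p_j\|\le C2^{\beta(i-k)}\ell_k,\qquad i\ge j .
\end{equation}
For $i>j$ the first bound follows from the choice of $k$. For $i=j$ it follows from
$\ell_j<2m_{j+1}$ and $2^{1+\beta}<3$. The second follows by summing
\eqref{eq:samples}.

\begin{lemma}[Separation at an active scale]\label{lem:cut}
There are constants $j_0,q\in\mathbb N$ and $c>0$ with the following property. If
$j\ge j_0$ is active and $k=k(j)$, then some unit vector $v$ satisfies
\[
\inner{v}{p-p_j}\ge c\,\ell_k,\qquad p\in\{\bar x\}\cup\{p_i:i\ge k+q\}.
\]
\end{lemma}

\begin{proof}
Take one resolvent step from $p_j$ at the later time scale $2^k$:
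\[
z:=(I+2^k\opA)^{-1}p_j,\qquad \zeta:=2^{-k}(p_j-z)\in\opA z,\qquad
r:=\|p_j-z\|=2^k\|\zeta\| .
\]
We claim that
\begin{equation}\label{eq:depth}
\ell_k\le Cr .
\end{equation}
Apply Lemma~\ref{lem:growth} to $(z,\zeta)$, and let $b\ge1$ be an integer. If
$k-j\ge b$, then \eqref{eq:growth} from index $k-b$, together with
\eqref{eq:envelope}, gives
\[
\ell_k\le C2^{-(\beta-\beta_0)b}\ell_k+C2^{\beta_0b}r .
\]
Fix $b$ so that the coefficient of $\ell_k$ on the right is at most $\frac12$. If
instead $k-j<b$, use \eqref{eq:growth} from index $j+1$, then \eqref{eq:onestep} and
$\ell_j\le3\ell_k$. This gives
\[
\ell_k\le C2^{\beta_0b}\bigl(\eta\ell_k+\eta^{-1}r\bigr).
\]
Fix $\eta\in(0,1]$ so that the coefficient of $\ell_k$ on the right is at most
$\frac12$, and then fix $j_0$ with $2^{-j_0/2}\le\eta$. This proves
\eqref{eq:depth} in both cases. In particular $r>0$.

Put $v:=(z-p_j)/r=-2^k\zeta/r$. Monotonicity gives
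$\inner{g_i-\zeta}{p_i-z}\ge0$, and therefore
\[
\inner{v}{p_i-p_j}=r+\inner{v}{p_i-z}\ge r-\frac{2^k}{r}\|g_i\|\,\|p_i-z\| .
\]
For $i\ge k$, estimates \eqref{eq:samples}, \eqref{eq:envelope} and
\eqref{eq:depth} yield
\[
2^k\|g_i\|\le C2^{-(1-\beta)(i-k)}r,\qquad \|p_i-z\|\le C2^{\beta(i-k)}r .
\]
Hence $\inner{v}{p_i-p_j}\ge\bigl(1-C2^{-(1-2\beta)(i-k)}\bigr)r$. Because
$\beta<\frac12$, there is a constant $q$ such that this is at least $r/2$ for
$i\ge k+q$. Monotonicity at $(\bar x,0)$ gives $\inner{v}{\bar x-p_j}\ge r$. The
lemma now follows from \eqref{eq:depth}.
\end{proof}

\subsection{Convergence and rates}

\begin{theorem}[Finite length below the threshold]\label{thm:main}
Let Assumptions~\ref{ass:metric}--\ref{ass:sector} hold, and let
$\bar x\in\SOL(F,\setS)$. Suppose that $L\tan(\psi/2)<1$ and that $\alpha>0$
satisfies \eqref{eq:window}. Then every trajectory of \eqref{eq:flow} or
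\eqref{eq:iter} converges to a point of $\SOL(F,\setS)$, and
\begin{equation}\label{eq:length}
\int_0^\infty\|\dot x\|\,dt
\le C_n\Bigl(\|x(0)-\bar x\|^2+\alpha\inner{F(\bar x)}{x(0)-\bar x}\Bigr)^{1/2}.
\end{equation}
The number $C_n$ depends only on $n$, $L$, $\psi$, $\alpha K$ and $\bar\lambda$. For
the iteration, the left-hand side is $\sum_k\|x_{k+1}-x_k\|$. Moreover, the residual
$\|\dot x\|=\|y-\xi\|$ satisfies
\begin{equation}\label{eq:rate}
\int_t^\infty\|\dot x\|^2ds=o(1/t),\qquad \inf_{t\le s\le2t}\|\dot x(s)\|=o(1/t).
\end{equation}
\end{theorem}

\begin{proof}
Let $j_1$ be the first active index not smaller than $j_0$. Given $j_l$, put
$k_l:=k(j_l)$, and let $j_{l+1}$ be the first active index not smaller than $k_l+q$.
If no such index exists, set it equal to $\infty$ and stop.

At an inactive index, $m_{i+1}\le m_i/2$. Together with \eqref{eq:apriori}, this
gives
\begin{equation}\label{eq:initial}
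\sum_{i=0}^{j_1}\ell_i\le\sum_{i<j_0}\ell_i+2m_{j_0}\le C\Delta .
\end{equation}
In the same way, \eqref{eq:envelope} gives
\begin{equation}\label{eq:block}
\sum_{i=j_l}^{j_{l+1}}\ell_i\le\sum_{i=j_l}^{k_l+q-1}\ell_i+2m_{k_l+q}\le C\ell_{k_l}.
\end{equation}

Take any $N\ge1$ with $j_N<\infty$. Consider the sequence
$p_{j_1},\dots,p_{j_N},\bar x$, weighted by its step lengths. By
\eqref{eq:samples} and \eqref{eq:block}, the step leaving $p_{j_l}$ has length at
most $C\ell_{k_l}$ when $l<N$. By Lemma~\ref{lem:cut}, all later points lie in a
half-space at distance $c\,\ell_{k_l}$ from $p_{j_l}$. At the last step,
\eqref{eq:separated} holds with the unit vector along that step. So the sequence is
$(c',0)$-separated for a constant $c'\in(0,1]$.

Lemma~\ref{lem:cut} also shows that the step leaving $p_{j_l}$ has length at least
$c\,\ell_{k_l}$, for every $l\le N$. Proposition~\ref{prop:geometry} therefore gives
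\[
\sum_{l=1}^N\ell_{k_l}\le C_n\|p_{j_1}-\bar x\|\le C_n\Delta ,
\]
where the last inequality uses \eqref{eq:samples}, \eqref{eq:initial} and
\eqref{eq:apriori} at $k=0$. Since $N$ is arbitrary, \eqref{eq:initial} and
\eqref{eq:block} yield
\[
\sum_{i=0}^\infty\ell_i\le C_n\Delta .
\]
The length on $[0,1]$ is at most $C\Delta$ by \eqref{eq:total}. This proves
\eqref{eq:length}, so $x(t)$ has a limit $x_\infty$.

By \eqref{eq:samples}, $(p_j,g_j)\to(x_\infty,0)$. The graph of $\opA$ is closed,
so $x_\infty$ is a solution. Finally, for $t\in I_j$,
\[
t\int_t^\infty\dis\,ds\le2\sum_{i\ge j}\ell_i^2 ,
\]
and the right-hand side tends to zero. Both statements in \eqref{eq:rate} follow.
\end{proof}

In particular every solution is Lyapunov stable, uniformly over all admissible
metrics. Under strong monotonicity the energy estimate alone gives a rate, with
constants independent of the dimension.

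\begin{corollary}[Exponential rate]\label{cor:exp}
In the setting of Theorem~\ref{thm:main}, let $F$ be $\mu$-strongly monotone, and
put $\tau:=1+1/(\alpha\mu)$. Then
$\|x(t)-\bar x\|\le C\sqrt\tau\,\Delta\,e^{-ct/\tau}$.
\end{corollary}

\begin{proof}
Strong monotonicity and \eqref{eq:graphpoint} give
$\alpha\mu\|y-\bar x\|\le\|g\|\le C\sqrt\dis$. Put $E(s):=\int_s^\infty\dis\,dt$. By
\eqref{eq:local} at $(\bar x,0)$, $E\le C\tau\dis=-C\tau E'$ almost everywhere. With
\eqref{eq:total}, this gives $E(t)\le C\Delta^2e^{-2ct/\tau}$. The solution is
unique, so $\|x(t)-\bar x\|\le\sum_{i\ge0}\sqrt{\tau E(t+i\tau)}$, and the claim
follows.
\end{proof}

The Lipschitz constant enters Theorem~\ref{thm:main} only through $\alpha K$. This
allows a passage to set-valued operators.

\begin{corollary}[Three-cyclically monotone flows]\label{cor:cyclic}
Let $\opB$ be a maximal monotone operator on $\R^n$ that is $3$-cyclically monotone
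and has a zero. Every solution of $\dot u\in-\opB u$ with $u(0)\in\dom\opB$ has
length at most $C_n\dist\bigl(u(0),\opB^{-1}(0)\bigr)$, where $C_n$ depends only on
$n$.
\end{corollary}

\begin{proof}
Inversion and addition preserve $3$-cyclic monotonicity. The Yosida approximation
$F=(\opB^{-1}+\tau I)^{-1}$ therefore satisfies Assumptions~\ref{ass:F}
and~\ref{ass:sector} on $\R^n$, with $K=1/\tau$ and $\psi=\pi/3$. It has the same
zeros as $\opB$. Take $L=1$ and $\alpha=\tau/6$, so that $\sigma_0=\frac12$. Then
\eqref{eq:flow} is a time rescaling of $\dot x=-F(x)$. Since $F(\bar x)=0$,
\eqref{eq:length} gives the stated bound for this flow, uniformly in $\tau$. Length
is lower semicontinuous under locally uniform convergence, so the bound passes to
$u$.
\end{proof}

The operator $J$ shows that $3$ cannot be replaced by $2$.

\section{Rotating metrics at and beyond the threshold}\label{sec:sharp}

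We use the rotating-frame construction of \cite[Section~6]{Alshahrani2026}, with a
matrix of the smallest possible condition number. For $\phi\in(0,\pi)$ put
\[
B_\phi:=\begin{pmatrix}\sin\phi&-\cos\phi\\-\cos\phi&(1+\cos^2\phi)/\sin\phi\end{pmatrix},
\qquad\text{so that}\qquad
B_\phi\begin{pmatrix}\cos\phi\\ \sin\phi\end{pmatrix}=\begin{pmatrix}0\\1\end{pmatrix}.
\]
This matrix has determinant $1$ and trace $2/\sin\phi$, so its eigenvalues are
$\tan(\phi/2)$ and $\cot(\phi/2)$. With $\psi_L:=2\arctan(1/L)$, we have
$B_\phi\in\mathcal M_L$ exactly when $\psi_L\le\phi\le\pi-\psi_L$. Condition
\eqref{eq:threshold} says that $\psi<\psi_L$. For nonzero $x\in\R^2$, let $R_x$ be
the rotation with columns $x/\|x\|$ and $Jx/\|x\|$.

\begin{example}[Failure at equality]\label{ex:critical}
Let $\psi\in(0,\pi/2)$, $L\ge\cot(\psi/2)$, $\setS=\R^2$ and
$F(x)=(\cos\psi\,I+\sin\psi\,J)x$. This operator is strongly monotone, satisfies
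\eqref{eq:sector}, and vanishes only at the origin. Let $\chi$ be a smooth function
with values in $[0,1]$ that vanishes near $0$ and equals $1$ on $[\frac12,\infty)$.
The metric
\[
\matM(x):=\bigl(1-\chi(\|x\|)\bigr)I+\chi(\|x\|)\,R_xB_\psi R_x^\top
\]
is smooth and takes values in $\mathcal M_L$. For $\|x\|\ge\frac12$ we have
$\matM(x)F(x)=Jx$. For every $\alpha>0$, all circles about the origin in this region
are periodic orbits of \eqref{eq:flow}. Iterates of \eqref{eq:iter} with
$M_k=\matM(x_k)$ that start there have nondecreasing norm.
\end{example}

Thus \eqref{eq:threshold} cannot be weakened, even for linear strongly monotone
operators and smooth metrics. The next result shows that the obstruction is present
in every operator beyond the threshold.

\begin{proposition}[Converse for each operator]\label{prop:converse}
Let Assumption~\ref{ass:F} hold and let $L>1$. Suppose that
Assumption~\ref{ass:sector} fails for $\psi=\psi_L$. Then there are a vector
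$\zeta$, a filled planar ellipse $\setS'\subset\setS$, a matrix $M_0\succ0$, and a
Lipschitz metric on $\setS'$ with $L^{-1}M_0\preceq\matM\preceq LM_0$, such that the
flow for $\mathrm{VI}(F-\zeta,\setS')$ has a nonconstant periodic orbit for all
sufficiently small $\alpha>0$.
\end{proposition}

\begin{proof}
Choose a relative interior point $x_\circ$ of differentiability and vectors
$u,v\in V$ violating \eqref{eq:sector} with $\psi=\psi_L$. By monotonicity, $u$ and
$v$ are linearly independent. With $U=[u,v]$, write
$U^\top F'(x_\circ)U=\Sigma+bJ$, where $\Sigma\succeq0$ is symmetric. The violation
says that
\[
b>\tfrac12\tan\psi_L\operatorname{tr}\Sigma\ge\tan\psi_L\sqrt{\det\Sigma}.
\]
A change of basis of determinant one in the plane preserves $bJ$. It can turn
$\Sigma$ into $\sqrt{\det\Sigma}\,I$ if $\Sigma$ is nonsingular, and it can make
$\Sigma$ arbitrarily small otherwise. We may therefore assume that, for every unit
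vector $e\in\R^2$, the vector $(\Sigma+bJ)e$ is nonzero and its oriented angle from
$e$ lies in $(\psi_L,\pi-\psi_L)$.

Complete $U$ to an invertible matrix $W$. Put $M_0:=WW^\top$ and
$\zeta:=F(x_\circ)$, and use the variables $x=x_\circ+W\tilde x$ as in
Remark~\ref{rem:affine}. On the plane of the first two coordinates, the planar
component of the transformed operator is
\[
G(\tilde x)=(\Sigma+bJ)\tilde x+o(\|\tilde x\|).
\]
For small $r$, the disc of radius $2r$ corresponds to a subset $\setS'$ of $\setS$.
On the circle of radius $r$, the map $G$ does not vanish, and the angle
$\phi(\tilde x)$ from $\tilde x$ to $G(\tilde x)$ is Lipschitz with values in
$(\psi_L,\pi-\psi_L)$.

Extend $\phi$ to be constant on rays. Take the block diagonal metric with planar
block
\[
\bigl(1-\chi(\|\tilde x\|/r)\bigr)I+\chi(\|\tilde x\|/r)\,
R_{\tilde x}B_{\phi(\tilde x)}R_{\tilde x}^\top
\]
and remaining block $I$. It is Lipschitz and takes values in $\mathcal M_L$. Because
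it is block diagonal, the projection onto the disc discards the other coordinates.
On the circle, for small $\alpha$, the projection leaves the planar coordinates
unchanged. The vector field there is $-\alpha\|G(\tilde x)\|J\tilde x/r$, which is
nonzero and tangent to the circle.
\end{proof}

Constant shifts, restrictions of the feasible set and linear changes of variables
all preserve Assumption~\ref{ass:sector}. For restrictions to a lower-dimensional
set, this follows from the mollification used in Lemma~\ref{lem:work}. So if $F$ has
a sector angle below $\psi_L$, Theorem~\ref{thm:main} gives convergence for every
solvable problem obtained from $F$ in these ways. If its smallest sector angle
exceeds $\psi_L$, one of those problems has a periodic orbit.

\section{Limitations and Further Work}\label{sec:limits}

The sector angle determines how much freedom a metric may have. Below the
threshold, finite length requires no potential, no strong monotonicity and no
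control of the variation of the metric. Three limitations should be noted.

The number $C_n$ produced by Proposition~\ref{prop:geometry} grows very quickly
with $n$, and we have not tried to optimize it. Some growth is necessary. For
$F(x)=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)x$ and the Euclidean
metric, the trajectory from $(1,\dots,1)$ has length tending to $n$ as
$\varepsilon\downarrow0$, while its initial distance to the solution is $\sqrt n$.

The threshold on $L$ is sharp, but we do not claim that the window
\eqref{eq:window} is. For the flow with $\psi=0$ it contains every $\alpha>0$. We do
not know whether a restriction on $\alpha$ is needed for the flow when $\psi>0$.

Finally, without strong monotonicity, \eqref{eq:rate} controls the residual in mean
square and at the best time in $[t,2t]$. It remains open whether the residual is
$o(1/t)$ at every time when the metric changes arbitrarily.

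\end{document}
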